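\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}

\def\C{{\mathbb{C}}}
\def\R{{\mathbb{R}}}
\def\T{{\mathbb{T}}}
\def\Z{{\mathbb{Z}}}
\def\sol{{\mathcal S}}
\def\eps{\varepsilon}
\def\dd{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Phase retrieval for the Schr\"odinger equation\\ on compact quantum graphs:\\ an exact criterion and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On finite graphs, Jaming based phase retrieval for the Schr\"odinger equation on totally dissociated eigenvalues and overlapping eigenvectors, and he asked what happens on quantum graphs. We answer this for compact quantum graphs with a bounded real potential and real self-adjoint vertex conditions. The modulus on a time interval and an open set $\omega$ determines every $L^2$ datum up to a global phase if and only if the eigenvalues are simple and no product of two eigenfunctions vanishes identically on $\omega$. The proof classifies the pairs of local $L^2$ solutions, with energy spectrum bounded below, that have the same modulus. Examples show that the criterion fails for finite $\omega$, for magnetic vertex conditions and for combinatorial graphs. On the line, we show that uniqueness from a bounded time interval fails for data lying in $H^{-\eps}$ for every $\eps>0$.
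\end{abstract}

\section{Introduction}

In a phase retrieval problem, one knows the modulus of a function, or of several transforms of it, and tries to recover the function up to a factor $c\in\T:=\{z\in\C:|z|=1\}$. In quantum mechanics the question goes back to Pauli, whose two transforms, the identity and the Fourier transform, are not enough. Wright's conjecture that a third unitary operator repairs this was recently proved in \cite{LOPT}.

A physically natural family of transforms is a Schr\"odinger group $e^{-itH}$, for which the data are the position densities of a particle at various times. For the free equation on $\R$, the densities at all times determine the state \cite{Ja1}, while finitely many of them do not \cite{FH}. In \cite[Question I.2]{Ja2}, Jaming asked what happens with a potential and on other structures, quantum graphs among them. On finite combinatorial graphs, he put forward two hypotheses:

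-- the eigenvalues are {\em totally dissociated}: they are simple and the differences $\lambda_j-\lambda_k$, $j\neq k$, are all distinct;

-- {\em property (S)}: any two eigenvectors are simultaneously non-zero at some vertex.

\noindent (One must also exclude two eigenvectors with the same modulus, since all the terms $j=k$ in $|u|^2$ have frequency zero.) Jaming and Mayeli \cite{JM} have since studied finite graphs further, with Sidon conditions and generic potentials.

The closest work to ours is that of Pineau, Ramos and Taylor \cite{PRT}. They prove that an $L^2$ solution on the line is determined by its modulus on $J\times\R$, where $J$ is any time interval, for a class of potentials that contains $L^2+L^\infty$. They also show that uniqueness fails in higher dimension. Their proof defines the currents of two solutions by local smoothing, and shows that they are equal by integrating the continuity equation from infinity. On a compact graph there is no local smoothing. Moreover, on a cycle, or when only part of an edge is observed, the two currents may differ by an unknown function of time. The stationary version of the problem, that of eigenfunctions with the same modulus, is studied by Boscain, Le Balc'h and Sigalotti \cite{BLS}.

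\smallskip

The purpose of this note is to find how far the two hypotheses above can be weakened on quantum graphs. Let $\Gamma$ be a metric graph with at most countably many edges, each identified with an open interval, bounded or not. Let $W$ be real and locally bounded on each edge. We call $H$ {\em admissible} if

-- it is a self-adjoint extension in $L^2(\Gamma)$ of $-\partial_x^2+W$, defined on test functions supported inside the edges;

-- it is bounded below and commutes with complex conjugation.

\noindent If $\Gamma$ is compact (finitely many edges, of finite length) and $W$ is bounded, then all self-adjoint vertex conditions with real coefficients (Kirchhoff, $\delta$, Dirichlet,...) give an admissible operator with compact resolvent, {\it see} \cite{BK}. Throughout, $J\subset\R$ is a non-empty open interval, $\omega\subset\Gamma$ is a non-empty open set, and equalities of moduli hold almost everywhere.

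\begin{theorem}\label{th:main}
Let $H$ be admissible and have an orthonormal basis of eigenfunctions $(\phi_j)$. The following are equivalent:
\begin{enumerate}[(i)]
\item whenever $u_0,v_0\in L^2(\Gamma)$ satisfy $|e^{-itH}u_0|=|e^{-itH}v_0|$ on $J\times\omega$, there is $c\in\T$ such that $v_0=cu_0$;
\item the eigenvalues of $H$ are simple and no product $\phi_j\phi_k$ (including $j=k$) vanishes identically on $\omega$.
\end{enumerate}
\end{theorem}

Total dissociation may thus be replaced by mere simplicity, and by nothing weaker. The theorem follows from the next one, in which continuous spectrum is allowed.

\begin{theorem}\label{th:edge}
Let $H$ be admissible and have no multiple eigenvalue. Let $u=e^{-itH}u_0$ and $v=e^{-itH}v_0$ with $u_0,v_0\in L^2(\Gamma)$. Then $|u|=|v|$ on $J\times\omega$ if and only if, for every edge $e$ that meets $\omega$, there is $c_e\in\T$ such that $v=c_eu$ on $\R\times e$.
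\end{theorem}

For instance, let $\Gamma=\R$ and let $W$ be locally bounded and bounded below. The eigenvalues are then simple, so the modulus on an arbitrarily small space-time rectangle determines any $L^2$ solution up to a global phase. This covers, in dimension one, the locally bounded confining potentials considered in \cite{Ja2}. It does not cover the time-dependent or singular potentials of \cite{PRT}. The following example shows that neither this statement nor the theorem of \cite{PRT} extends to any Sobolev space of negative order.

\begin{proposition}\label{prop:weber}
There is a smooth function $f$ on $\R$, with $|f(x)|\leq C(1+|x|)^{-1/2}$ and $f\in H^{-\eps}(\R)$ for every $\eps>0$, such that $f$ and $\bar f$ are linearly independent and
$$
|e^{it\partial_x^2}f(x)|=|e^{it\partial_x^2}\bar f(x)|\qquad\mbox{for all }|t|<1/2,\ x\in\R.
$$
\end{proposition}

The note is organised as follows. The next section contains the main work, a classification of the pairs of solutions with equal modulus on an interval when no boundary condition is given. It ends with the proof of Proposition \ref{prop:weber}. In the third section we deduce the two theorems, treat generic edge lengths, and give the examples that limit Theorem \ref{th:main}.

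\section{The Schr\"odinger equation on an interval}

In this section, $I$ is a bounded open interval, $W\in L^\infty(I)$ is real, and $L=i\partial_t+\partial_x^2$.

\begin{definition}
We write $\sol(I)$ for the space of bounded continuous maps $y:\R\to L^2(I)$ such that $Ly=Wy$ in the sense of distributions. We write $\sol_+(I)$ for the subspace of those $y$ that extend to a bounded continuous map on $\{\Im t\leq0\}$ which is holomorphic and solves the same equation for $\Im t<0$.
\end{definition}

An element of $\sol_+(I)$ is holomorphic on $\{\Im t<0\}$ with values in $H^2(I)$. By Cauchy's inequality, it is bounded in $H^2(I)$ on $\{\Im t\leq-1\}$. We will often use {\em boundary uniqueness}: a function that is continuous for $\Im t\leq 0$, holomorphic for $\Im t<0$ and zero on a real interval vanishes identically. Our goal is the following result.

\begin{theorem}\label{th:local}
Let $u,v\in\sol_+(I)$ satisfy $|u|=|v|$ on $J\times I$. Then one of the following holds on all of $\R\times I$:
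\begin{enumerate}[(a)]
\item $v=cu$ with $c\in\T$;
\item $u=e^{-i\lambda t}f(x)$ and $v=ce^{-i\lambda t}\overline{f(x)}$, with $\lambda\in\R$, $c\in\T$ and $f,\bar f$ linearly independent;
\item $W$ is constant, and $u,v$ have the same span as two plane waves $e^{i(k_jx-(k_j^2+W)t)}$, $j=1,2$, with $k_j\in\R$ and $k_1^2\neq k_2^2$.
\end{enumerate}
\end{theorem}

We begin with a standard unique continuation property.

\begin{lemma}\label{lem:uc}
Let $I'\subset I$ be a non-empty open interval. If $y\in\sol(I)$ vanishes on $\R\times I'$, or if $y\in\sol_+(I)$ vanishes on $J\times I'$, then $y=0$.
\end{lemma}

\begin{proof}
Boundary uniqueness reduces the second case to the first. We may replace $y$ by its convolution in $t$ with a band-limited Schwartz function, since such convolutions approximate $y$. Then $y(t)$ is bounded in $H^2(I)$, so $m(x)=\sup_t|y(t,x)|$ is continuous, and Bernstein's inequality gives $|y_t(t,x)|\leq Cm(x)$. For $x_0\in I'$ we have $y(t,x)=\int_{x_0}^x(x-s)(Wy-iy_t)(t,s)\dd s$. Hence $m(x)\leq C|\int_{x_0}^xm|$, and $m=0$ by Gronwall's lemma.
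\end{proof}

The next lemma replaces local smoothing: two independent solutions can only have the same modulus if they are regular. Its proof combines difference quotients with the identity $2f_xg_x=L(fg)-fLg-gLf$, which is familiar from normal forms for quadratic Schr\"odinger equations ({\it see e.g.} \cite{Oz}).

\begin{lemma}\label{lem:reg}
Let $u,v\in\sol(I)$ satisfy $|u|=|v|$ on $J\times I$. Assume that $u(t_0),v(t_0)$ are linearly independent for some $t_0\in J$. Then there is an open rectangle in $J\times I$ on which $u$ is not identically zero and $u_t,v_t,u_{xx},v_{xx}$ are square integrable.
\end{lemma}

\begin{proof}
Write $u_1=u$, $u_2=v$, $\epsilon_1=1$ and $\epsilon_2=-1$. By independence, there are $\chi_1,\chi_2\in C_c^\infty(I)$ such that the matrix
$$
B_{km}(t)=\epsilon_k\int\chi_m(x)u_k(t,x)\dd x
$$
is the identity at $t=t_0$. Fix $\kappa\in C_c^\infty(I)$ with $\kappa\geq0$ and $\int\kappa=1$, and an open interval $I_0\Subset I$ containing the supports of $\kappa,\chi_1,\chi_2$. Let $I_s$ be the $s$-neighbourhood of $I_0$. Choose $0<\delta<1$ such that $I_\delta\Subset I$ and such that $t\in J$ and $|B_{km}(t)-B_{km}(t_0)|\leq1/4$ whenever $|t-t_0|\leq3\delta$. For $0\leq s\leq\delta$, put $J_s=\{|t-t_0|<\delta+s\}$ and $R_s=J_s\times I_s$.

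For a distribution $y$ on $I$, let $Ky$ be the primitive of $y$ such that $\int\kappa Ky=0$. If $y\in\sol(I)$, then $LKy=K(Wy)+\int\kappa''Ky$, since both sides have the same $x$-derivative and the same integral against $\kappa$. Thus, at each time,
\begin{equation}\label{eq:prim}
\|Ky\|_{H^1(I_s)}+\|LKy\|_{H^1(I_s)}\lesssim\|y\|_{L^2(I_s)}.
\end{equation}

For $|h|\leq\delta$, define
$$
Y_k(t)=\frac{u_k(t+h)+u_k(t)}2,\quad Z_k(t)=u_k(t+h)-u_k(t),\quad f_k=KY_k,\quad g_k=KZ_k.
$$
Then $Y_k,Z_k\in\sol(I)$, and the equality of the moduli gives
\begin{equation}\label{eq:constraint}
\sum_{k=1}^2\epsilon_k\bigl(\bar Y_kZ_k+\bar Z_kY_k\bigr)=0\quad\mbox{on }R_\delta.
\end{equation}
With $Z=(Z_1,Z_2)$, set
$$
N(s)=\|Z\|_{L^2(R_s)},\qquad E(s)=\int_{J_s}\|Z(t)\|_{L^2(I_s)}\|KZ(t)\|_{L^\infty(I_s)}\dd t.
$$
We will show that $N(0)\lesssim|h|$. Fix $0\leq s<s'\leq\delta$ and let $d=s'-s$. The implicit constants below may depend on $u,v$, but not on $h,s,s'$.

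\smallskip
\noindent{\em Step 1. The products $\bar Z_kZ_m$ are nearly independent of $x$.}
If $g$ is smooth and $y=g_x$, direct differentiation gives the momentum identity
\begin{equation}\label{eq:momentum}
2\partial_x|y|^2=-\partial_t\Im(\bar gy)+\partial_x^2\Re(\bar gy)+\partial_x\Re(\bar gLg)-2\Re(\bar gLy).
\end{equation}
By mollification in $x$, it holds in the sense of distributions when $y\in\sol(I)$ and $g=Ky$. Each term on the right contains the factor $\bar g$, which we estimate in $L^\infty_x$. Polarization and \eqref{eq:prim} then give
$$
\left|\iint\Phi_x\bar Z_kZ_m\right|\lesssim\bigl(\|\Phi\|_{L^\infty_tH^2_x}+\|\Phi_t\|_{L^\infty_tL^2_x}\bigr)E(s')
$$
for every $\Phi$ with compact support in $R_{s'}$ for which these norms are finite. Put $M_{km}(t)=\int\kappa\bar Z_kZ_m\dd x$. Given $F$ with compact support in $R_{s'}$, take $\Phi_x=F-\kappa\int F\dd x$. We obtain
\begin{equation}\label{eq:equi}
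\left|\iint F\bar Z_kZ_m-\int\Bigl(\int F\dd x\Bigr)M_{km}\dd t\right|\lesssim\bigl(\|F\|_{L^\infty_tH^1(\R)}+\|F_t\|_{L^\infty_tH^{-1}(\R)}\bigr)E(s').
\end{equation}

\smallskip
\noindent{\em Step 2. Multiplying \eqref{eq:constraint} by $Z_m$.}
For smooth $y,f,g$ and a test function $\chi(t,x)$, the identity $2f_xg_x=L(fg)-fLg-gLf$ and integration by parts show that $\iint\chi\bar yf_xg_x$ equals
\begin{equation}\label{eq:Lambda}
\Lambda(y;f,g):=-\iint\chi_x\bar y\,(fg)_x+\frac12\iint\bigl(\chi\overline{Ly}-\bar yL\chi\bigr)fg-\frac12\iint\chi\bar y\,(fLg+gLf).
\end{equation}
By \eqref{eq:prim}, $\Lambda$ makes sense for $y\in\sol(I)$ and $f,g\in K\sol(I)$, and it is the limit of its values on mollifications in $x$. The equality with $\iint\chi\bar yf_xg_x$ persists if $g$ alone is mollified, since $g_x$ is then bounded.

Take $\chi=\psi(t)\chi_m(x)$, where $\psi\in C_c^\infty(J_{s'})$, $0\leq\psi\leq1$, $\psi=1$ on $J_s$ and $|\psi'|\lesssim1/d$. Multiply \eqref{eq:constraint} by $\chi$ times a mollification of $Z_m$, integrate, and remove the mollification. This gives
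\begin{equation}\label{eq:sum}
\sum_k\epsilon_k\bigl(\Lambda(Y_k;g_k,g_m)+\Lambda(Z_k;f_k,g_m)\bigr)=0.
\end{equation}

Recall that $Y_k$ is bounded in $L^\infty_tL^2_x$, and that $f_k$ and $Lf_k$ are bounded in $L^\infty_tH^1_x$. Expand \eqref{eq:sum} by means of \eqref{eq:Lambda}. By \eqref{eq:prim} and the Cauchy--Schwarz inequality in $x$, every term that has an undifferentiated $g_k$ or $g_m$ as a factor is $O(E(s')/d)$. For each $k$, only two terms are not of this kind, and both come from $\Lambda(Z_k;f_k,g_m)$. The first is a multiple of
$$
\iint\chi\bar Z_kf_kLg_m=-\iint\bar g_k\,\partial_x(\chi f_kLg_m),
$$
which is $O(E(s'))$ by \eqref{eq:prim}. The second is $\iint F\bar Z_kZ_m$ with $F=-\chi_xf_k$. As $\partial_tf_k=i\partial_xY_k-iLf_k$, the norms of $F$ in \eqref{eq:equi} are $O(1/d)$. Further, $\int F\dd x=\psi\int\chi_mY_k\dd x$. Summing \eqref{eq:sum} over $m$, we find
$$
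\left|\int\psi(t)\sum_{k,m}\frac{B_{km}(t+h)+B_{km}(t)}2M_{km}(t)\dd t\right|\lesssim\frac{E(s')}d.
$$
Since $\sum_{k,m}|M_{km}|\leq2(M_{11}+M_{22})$, the real part of the sum is at least $(M_{11}+M_{22})/2$. Therefore $\iint\psi\kappa|Z|^2\lesssim E(s')/d$. We now apply \eqref{eq:equi} once more, with $k=m$ and $F=\psi(t)\zeta(x)$, where $\zeta\in C_c^\infty(I_{s'})$, $0\leq\zeta\leq1$, $\zeta=1$ on $I_s$ and $|\zeta'|\lesssim1/d$. It follows that
\begin{equation}\label{eq:NE}
N(s)^2\lesssim E(s')/d.
\end{equation}

\smallskip
\noindent{\em Step 3. Conclusion.}
The function $K^2\partial_x^2u_k$ differs from $u_k$ by an affine function of $x$ with bounded coefficients. Hence $\partial_tK^2u_k=iK^2(\partial_x^2u_k-Wu_k)$ is bounded in $L^2(I)$, and $\|K^2Z(t)\|_{L^2(I)}\lesssim|h|$. We apply the interpolation inequality
$$
\|G'\|_\infty\leq\eps\|G''\|_2+C\eps^{-3}\|G\|_2,\qquad0<\eps\leq1,
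$$
on $I_{s'}$ to $G=K^2Z(t)$. This gives $E(s')\leq N(s')\bigl(\eps N(s')+C\eps^{-3}|h|\bigr)$. If $\eps$ is a small multiple of $d$, then \eqref{eq:NE} becomes
$$
N(s)^2\leq\tfrac12N(s')^2+C(s'-s)^{-8}h^2.
$$
Iterate this along $s_n=\delta(1-\vartheta^n)$, where $\vartheta^8=3/4$. As $N(\delta)<\infty$, we get $N(0)\lesssim|h|$. Thus $\partial_tu_k\in L^2(R_0)$, and the equation gives $\partial_x^2u_k\in L^2(R_0)$. Finally, $u$ is not zero on $R_0$ because $B_{11}(t_0)=1$.
\end{proof}

We can now prove the classification. We first show that two independent solutions with the same modulus must be wave packets that keep their shape up to translation and dilation, as in \cite{BB,KM}. We then find which of these packets lie in $\sol_+(I)$.

\begin{proof}[Proof of Theorem \ref{th:local}]
If $u,v$ are linearly dependent, Lemma \ref{lem:uc} and the equality of the moduli give (a). We therefore assume that they are independent.

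\smallskip
\noindent{\em Step 1. Amplitude and phases.}
Suppose that $u(t),v(t)$ were dependent for every $t\in J$. Apply boundary uniqueness to the $2\times2$ determinants obtained by pairing them with test functions. Then they are dependent for all $\Im t<0$. On a disc where $u(t)\neq0$, we get $v=c(t)u$ with $c$ holomorphic, and the equation gives $c'=0$. So $v=cu$ everywhere, a contradiction.

Lemma \ref{lem:reg} thus applies. On the rectangle that it provides, $u$ and $v$ are continuous in $t$ with values in $H^1$, by the usual trace theorem. In particular they are continuous, and $u_x,v_x\in L^4$ by the Gagliardo--Nirenberg inequality. On a smaller rectangle $J'\times I'$ where $|u|$ is bounded below, we may write
$$
u=e^{\sigma+iS+i\theta},\qquad v=e^{\sigma+iS-i\theta},
$$
where $\sigma,S,\theta$ are real and have the same regularity as $u,v$. Put $b=2S_x$ and $r=S_t+S_x^2$. The two Schr\"odinger equations become
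\begin{gather}
\theta_{xx}+2\sigma_x\theta_x=0,\qquad\theta_t+b\theta_x=0,\qquad\sigma_t+b\sigma_x+\tfrac12b_x=0,\label{eq:mad1}\\
q:=\sigma_{xx}+\sigma_x^2-\theta_x^2=W+r.\label{eq:mad2}
\end{gather}

By the first equation, $\gamma=e^{2\sigma}\theta_x$ depends on $t$ only, and it is continuous. If $\gamma$ vanished identically, $\theta$ would be constant, and $u,v$ would be dependent by Lemma \ref{lem:uc}. Shrinking $J'$ and exchanging $u,v$ if needed, we may assume that $\gamma$ is bounded below by a positive constant. The first two equations in \eqref{eq:mad1} give $\theta_{xt}=(2b\sigma_x-b_x)\theta_x\in L^2$. Using the third one, we get
$$
\gamma'=\gamma\,(2\sigma_t+2b\sigma_x-b_x)=-2b_x\gamma.
$$
Hence $b_x$ depends on $t$ only. In other words, $S$ is a polynomial of degree at most $2$ in $x$, with coefficients in $H^1(J')$.

\smallskip
\noindent{\em Step 2. A linear system.}
Since $b_{xx}=0$, differentiating \eqref{eq:mad1} shows that $\sigma_x$ and $\theta_x$ both solve $X_t+bX_x+b_xX=0$. In particular they belong to $H^1(J'\times I')$. It follows that $\sigma_{xx}$, $\sigma_x^2$ and $\theta_x^2$, and therefore $q$, solve
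\begin{equation}\label{eq:q}
X_t+(bX)_x+b_xX=0
\end{equation}
in the sense of distributions. Define
$$
\tau=1/\gamma,\qquad\xi=\tau b,\qquad P=\tau\,(r+b^2/4).
$$
We claim that
\begin{equation}\label{eq:lin}
\xi_x=\tfrac12\tau',\qquad P_x=\tfrac12\xi_t,\qquad P_t=-\xi W'-\tau'W.
\end{equation}
The first two identities follow from $\tau'=2b_x\tau$ and $r_x=(b_t+bb_x)/2$. For the third, write $P=\tau q-\tau W+\tau b^2/4$. By \eqref{eq:q}, $(\tau q)_t=-\xi q_x=-\xi W'-\xi r_x$, while $(\tau b^2/4)_t=\xi r_x$. This proves the claim. (These are the classical determining equations for the Lie symmetries of the Schr\"odinger equation \cite{Bo}.)

Write $\xi=\tau'x/2+\eta(t)$ and $P=P_2(t)x^2+P_1(t)x+P_0(t)$. The second equation in \eqref{eq:lin} reads $\tau''=8P_2$, $\eta'=2P_1$. Pair the third with real test functions on $I'$ that are dual to $1,x,x^2$. This gives $P_j'=\alpha_j\tau'+\beta_j\eta$ with real constants $\alpha_j,\beta_j$. So $(\tau,\tau',\eta,P_0,P_1,P_2)$ solves a linear system with constant coefficients. These functions therefore extend to entire functions of exponential type that are real on $\R$.

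\smallskip
\noindent{\em Step 3. Continuation in time.}
As $\tau(S_t+bS_x)=P$, \eqref{eq:mad1} shows that $y=u$ and $y=v$ both satisfy
\begin{equation}\label{eq:first}
\tau y_t+\xi y_x+(\tau'/4-iP)y=0
\end{equation}
on $J'\times I'$. By the Schr\"odinger equation, this is equivalent to
\begin{equation}\label{eq:ode}
i\tau\,(y_{xx}-Wy)+\xi y_x+(\tau'/4-iP)y=0.
\end{equation}
Pair \eqref{eq:ode} with a test function on $I'$ and use boundary uniqueness. We find that it holds in $\mathcal D'(I')$ for {\em every} $t$ with $\Im t\leq0$. Where $\tau(t)\neq0$, it is a second order differential equation with bounded coefficients. On that set, $y(t)$ is thus locally bounded in $H^2(I')$, hence continuous with values in $C^1(\overline{I'})$.

Let $J_*$ be the component of $\{t\in\R:\tau(t)\neq0\}$ that contains $J'$. The formulas
\begin{equation}\label{eq:S}
S_x=\frac{\xi}{2\tau},\qquad S_t=\frac P\tau-\frac{\xi^2}{2\tau^2},\qquad r=\frac P\tau-\frac{\xi^2}{4\tau^2}
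\end{equation}
extend $S$, $b$ and $r$ analytically to $t\in J_*$. By \eqref{eq:first} and \eqref{eq:ode}, both $\varphi=e^{-iS}u$ and $e^{-iS}v$ solve, on $J_*\times I'$, the system
\begin{equation}\label{eq:real}
X_{xx}=(W+r)X,\qquad X_t+bX_x+\tfrac12b_xX=0.
\end{equation}
Its coefficients are real, so $X=e^{-iS}v-\bar\varphi$ solves it too, and $X(t)=0$ for $t\in J'$. The set of times at which $X(t)=0$ is closed in $J_*$. It is also open: at nearby times the second equation makes $X$ vanish on a subinterval of $I'$, and the first one then makes it vanish on $I'$. Hence $X=0$.

Next, $\Im(\bar\varphi\varphi_x)$ is independent of $x$ by the first equation in \eqref{eq:real}. By the second, it solves $\gamma'=-2b_x\gamma$. Altogether, on $J_*\times I'$,
\begin{equation}\label{eq:form}
u=e^{iS}\varphi,\qquad v=e^{iS}\bar\varphi,\qquad\Im(\bar\varphi\varphi_x)=\frac1\tau,\qquad w:=u_xv-uv_x=\frac{2i}\tau e^{2iS}.
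\end{equation}

\smallskip
\noindent{\em Step 4. The function $\tau$ has no zero.}
For each $x\in I'$, the Wronskian $w(\cdot,x)$ is holomorphic for $\Im t<0$. It is not identically zero, since it is continuous up to $J'$. By \eqref{eq:ode}, $\tau w_x=i\xi w$, so that
$$
\frac{w(t,x)}{w(t,x_0)}=\exp\left(\frac i{\tau(t)}\int_{x_0}^x\xi(t,s)\dd s\right),\qquad x,x_0\in I'.
$$
The exponent is a polynomial in $x$ in which $x^2$ has coefficient $i\tau'/(4\tau)$. If $\tau(t_1)=0$ with $\Im t_1<0$, then for some $x$ the exponent has a pole at $t_1$. The right-hand side then has an essential singularity, whereas the left-hand side is meromorphic. As $\tau$ is real on $\R$, it has no zero outside $\R$.

Suppose now that $J_*$ has a finite endpoint $t_*$, so that $\tau(t_*)=0$. Let $I''\subset I'$ be an interval and let $y_1,y_2$ be a basis of the span of $u,v$. By interpolation, a solution of $X_{xx}=(W+r)X$ satisfies $\|X_x\|\lesssim(1+\|r\|_\infty^{1/2})\|X\|$ in $L^2(I'')$. By \eqref{eq:form}, the Wronskian of $e^{-iS}y_1$ and $e^{-iS}y_2$ is a non-zero constant multiple of $1/\tau$. Integrating it over $I''$, we get
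\begin{equation}\label{eq:lower}
1\lesssim\bigl(\tau+\|\tau^2r\|_{L^\infty(I')}^{1/2}\bigr)\,\|y_1(t)\|_{L^2(I'')}\|y_2(t)\|_{L^2(I'')},\qquad t\in J_*.
\end{equation}
By \eqref{eq:S}, $\tau^2r\to-\xi(t_*,\cdot)^2/4$ uniformly on $I'$ as $t\to t_*$. If $\xi(t_*,\cdot)=0$, this contradicts \eqref{eq:lower}. Otherwise, choose $I''$ on which $\xi(t_*,\cdot)$ has no zero. At $t=t_*$, \eqref{eq:ode} is a first order equation on $I''$, so $u(t_*)$ and $v(t_*)$ are dependent there. We may thus choose $y_1$ with $y_1(t_*)=0$ on $I''$. Since $y_1$ is continuous with values in $L^2$, this again contradicts \eqref{eq:lower}.

\smallskip
\noindent{\em Step 5. The phase $S$ is affine.}
We now know that $J_*=\R$ and, by Hadamard's theorem, that $\tau(t)=\tau(0)e^{\nu t}$ with $\nu\in\R$. Fix $x\in I'$. By \eqref{eq:S}, $S(\cdot,x)$ is entire of exponential type and real on $\R$. By boundary uniqueness, $w=2ie^{2iS}/\tau$ for $\Im t\leq0$. As $w$ is bounded for $\Im t\leq-1$, the real part of
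$$
G(t)=2iS(t,x)-\nu t
$$
is bounded above there. The Herglotz representation then gives $S(t,x)=O(|t|^2)$ for $\Im t\leq-2$. The same bound holds for $\Im t\geq2$ by symmetry, and $S=O(1+|t|^2)$ in the remaining strip by the Phragm\'en--Lindel\"of principle. So $G$ is a polynomial.

Since its real part is bounded above on a lower half-plane, $G$ is affine and $G'\in i\R$. Hence $\nu=0$ and $S$ is affine in $t$. Moreover $S_{xx}=\tau'/(4\tau)=0$, so that
$$
S=(k+\mu t)x-\lambda t+s_0,\qquad r=\mu x-\lambda+(k+\mu t)^2
$$
with real constants $k,\mu,\lambda,s_0$. If $\mu\neq0$, then $W+r\to+\infty$ uniformly on $I'$ as $t\to\infty$. For large $t$, \eqref{eq:real} and \eqref{eq:form} give
$$
\partial_x^2|\varphi|^2=2|\varphi_x|^2+2(W+r)|\varphi|^2\geq4(W+r)^{1/2}/\tau.
$$
Integrating against a non-negative test function contradicts the boundedness of $u$ in $L^2(I)$. Therefore $\mu=0$. Then $P$ is constant, and \eqref{eq:lin} and \eqref{eq:real} give $kW'=0$ on $I'$ and $\varphi_t+2k\varphi_x=0$.

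\smallskip
\noindent{\em Step 6. Conclusion.}
If $k=0$, then $\varphi$ does not depend on $t$ and (b) holds on $\R\times I'$. Extend $f$ to $I$ as a solution of $-f''+Wf=\lambda f$. By Lemma \ref{lem:uc}, (b) holds on $\R\times I$.

If $k\neq0$, then $W$ equals a constant $W_0$ on $I'$, and $\varphi=\Psi(x-2kt)$ with $\Psi''=(W_0+r)\Psi$ on $\R$. The independent solutions $\Psi,\bar\Psi$ have bounded $L^2$ norms on the translates of $I'$. This forces $W_0+r=-m^2$ with $m>0$. So (c) holds on $\R\times I'$, with $k_1=k+m$ and $k_2=k-m$.

It remains to pass from $I'$ to $I$. Let $\lambda_j=k_j^2+W_0$, and let $f_j$ be the solution of $-f''+Wf=\lambda_jf$ on $I$ that equals $e^{ik_jx}$ on $I'$. By Lemma \ref{lem:uc}, $u,v$ have the same span as the $e^{-i\lambda_jt}f_j$ on $\R\times I$. Thus
$$
|u|^2-|v|^2=\sum_{j,l}A_{jl}e^{-i(\lambda_j-\lambda_l)t}f_j\bar f_l
$$
for a non-zero Hermitian matrix $A$. Its vanishing on $J\times I'$ gives $A_{12}=0$ and $A_{11}=-A_{22}$. Its vanishing on $J\times I$ then gives $|f_1|=|f_2|=:\rho$ on $I$. As $\Im(\bar f_jf_j')=k_j$ and one of the $k_j$ is non-zero, we have $\rho>0$ and
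$$
\rho''=(W-\lambda_j)\rho+k_j^2\rho^{-3},\qquad j=1,2.
$$
Subtracting these equations gives $\rho=1$, and then $W=W_0$ on $I$. This is (c).
\end{proof}

The theorem becomes false if $\sol_+(I)$ is replaced by $\sol(I)$. Take $W=x^2$, a solution $f$ of $f''=x^2f$ on $\R$ that is independent of $\bar f$, and $S=-x\sin2t+\frac14\sin4t$. Then $e^{iS}f(x-\cos2t)$ and $e^{iS}\bar f(x-\cos2t)$ are periodic solutions with the same modulus. Their Wronskian is a non-zero multiple of $e^{2iS}$, which rules out (a) and (b), and $W$ is not constant.

Continuity in $L^2$ was used in Step 4 to exclude real zeros of $\tau$. Such zeros do occur for data that only just fail to be in $L^2$.

\begin{proof}[Proof of Proposition \ref{prop:weber}]
Let $f''+x^2f=0$ with $f(0)=1$ and $f'(0)=i$, so that $f,\bar f$ are independent. On each half-line, the solutions of this equation are combinations of $|x|^{1/2}J_{\pm1/4}(x^2/2)$, where $J_{\pm1/4}$ are Bessel functions. They are therefore $O((1+|x|)^{-1/2})$. The Fourier transform of $f$ solves the same equation, so it obeys the same bound. Hence $f\in H^{-\eps}(\R)$ for every $\eps>0$.

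For $|t|<1/2$, put
$$
\tau=1-4t^2,\qquad S=-\frac{tx^2}\tau,\qquad\varphi=\tau^{-1/4}f\bigl(x\tau^{-1/2}\bigr).
$$
Then $b=2S_x=\tau'x/(2\tau)$ and $r=S_t+S_x^2=-x^2/\tau^2$, so $\varphi$ and $\bar\varphi$ solve \eqref{eq:real} with $W=0$. It follows that $e^{iS}\varphi$ and $e^{iS}\bar\varphi$ solve the free equation. (They are separated solutions of the kind studied in \cite{KM}.) They are smooth and bounded in $x$, locally uniformly in $t$. By uniqueness in the class of tempered distributions, they are $e^{it\partial_x^2}f$ and $e^{it\partial_x^2}\bar f$. They have the same modulus.
\end{proof}

By scaling and translation in time, $(-1/2,1/2)$ can be replaced by any bounded interval.

\section{Schr\"odinger equations on quantum graphs}

Let $H$ be admissible. Adding a constant to $W$ does not change the moduli, so we may assume that $H\geq0$. Then, for $u_0\in L^2(\Gamma)$, the restriction of $u=e^{-itH}u_0$ to an interval $I$ that is relatively compact in an edge belongs to $\sol_+(I)$. Let $\Pi_\lambda$ be the orthogonal projection on $\ker(H-\lambda)$. By the spectral theorem,
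\begin{equation}\label{eq:mean}
\Pi_\lambda u_0=\lim_{T\to\infty}\frac1T\int_0^Te^{i\lambda t}u(t)\dd t\quad\mbox{in }L^2(\Gamma).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:edge}]
The existence of the $c_e$ clearly implies $|u|=|v|$ on $J\times\omega$. Conversely, let $e$ be an edge that meets $\omega$, and apply Theorem \ref{th:local} on an interval $I\Subset e\cap\omega$. Since $H$ commutes with conjugation and has no multiple eigenvalue, $\Pi_\lambda u_0$ and $\Pi_\lambda v_0$ are constant multiples of real functions for every $\lambda$.

In case (b), \eqref{eq:mean} gives $\Pi_\lambda u_0=f$ on $I$, and $f$ is not such a multiple. In case (c), choose $j$ with $k_j\neq0$ and let $\lambda=k_j^2+W$. By \eqref{eq:mean}, one of $\Pi_\lambda u_0$, $\Pi_\lambda v_0$ is a non-zero multiple of $e^{ik_jx}$ on $I$, which is again impossible. Hence $v=c_eu$ on $\R\times I$ with $c_e\in\T$, and Lemma \ref{lem:uc} extends this to $\R\times e$.
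\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume (ii), and let $u_0=\sum a_j\phi_j$ and $v_0=\sum b_j\phi_j$ be as in (i). By Theorem \ref{th:edge} and \eqref{eq:mean}, $b_j\phi_j=c_ea_j\phi_j$ on every edge $e$ that meets $\omega$. Given $j,k$, there is such an edge on which neither $\phi_j$ nor $\phi_k$ vanishes identically. For this edge, $b_j=c_ea_j$ and $b_k=c_ea_k$. Thus $b_j\bar b_k=a_j\bar a_k$ for all $j,k$, which gives (i).

The converse uses the two obstructions pointed out in \cite{Ja2}. A multiple eigenvalue has two real orthonormal eigenfunctions $f,g$, and the independent data $f\pm ig$ give solutions with the same modulus everywhere. If $\phi_j\phi_k=0$ on $\omega$, then (i) fails for the data $\phi_j\pm\phi_k$, whether or not $j=k$.
\end{proof}

An eigenfunction that vanishes on part of an edge vanishes on all of it. So (i) depends only on which edges $\omega$ meets, and not at all on $J$.

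Here is a graph with a cycle and infinitely many resonances to which the theorem applies. Attach an edge of length $1$ to a loop of length $2$. Take $W=0$, the Kirchhoff condition at the junction and the Dirichlet condition at the free end. The eigenfunctions that are odd under reflection of the loop have eigenvalues $\pi^2n^2$, $n\geq1$. The even ones have eigenvalues $k^2$ with $k>0$ and $\tan^2k=1/2$. All eigenvalues are simple and no eigenfunction vanishes identically on the loop. Any arc of the loop therefore gives phase retrieval, although $(7n)^2-(5n)^2=(5n)^2-n^2$ for every $n$.

For generic edge lengths, the answer depends only on the loops, that is, the edges whose two ends coincide.

\begin{corollary}
Let $\Gamma$ be compact and connected, with no vertex of degree $2$, and take $W=0$ and Kirchhoff conditions.
\begin{enumerate}[(1)]
\item If $\Gamma$ has at least two loops, or a loop that does not meet $\omega$, then (i) of Theorem \ref{th:main} fails for all edge lengths.
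\item Otherwise, (i) holds for a residual set of edge lengths, which does not depend on $J$ or $\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
A loop of length $\ell$ carries the eigenfunction $\sin(2\pi x/\ell)$, extended by zero. This gives (1). Berkolaiko and Liu \cite{BL} proved the following for a connected compact graph with Kirchhoff conditions that is not a circle: for a residual set of lengths, the spectrum is simple, and each eigenfunction either vanishes at no vertex or is supported on a single loop. An eigenfunction of the first kind vanishes identically on no edge. In case (2), there is thus an edge meeting $\omega$ on which no eigenfunction vanishes identically, namely the loop if there is one. Theorem \ref{th:main} then applies.
\end{proof}

We conclude with four elementary examples that mark the limits of Theorem \ref{th:main}.

\smallskip

First, the open set $\omega$ cannot be replaced by the set of vertices, however finely the graph is subdivided. Take $[0,\pi]$ with $W=0$ and Neumann conditions, and place Kirchhoff vertices at the points $m\pi/N$, with $N$ odd. The eigenvalues are simple and no eigenfunction $\cos nx$ vanishes at any vertex. Yet the solutions $1$ and $e^{-iN^2t}\cos Nx$ have the same modulus at every vertex and at all times.

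\smallskip

Second, the vertex conditions have to be real. On $[0,2\pi]$, take $W=0$ and the magnetic conditions $f(2\pi)=e^{2i\pi\alpha}f(0)$, $f'(2\pi)=e^{2i\pi\alpha}f'(0)$, with $\alpha$ irrational. The eigenvalues $(n+\alpha)^2$, $n\in\Z$, are even totally dissociated, and the eigenfunctions $e^{i(n+\alpha)x}$ have no zero. But they all have the same modulus. This is case (c) of Theorem \ref{th:local}.

\smallskip

Third, when there is continuous spectrum, overlapping of solutions does not force the constants $c_e$ in Theorem \ref{th:edge} to agree. Join three half-lines at a Kirchhoff vertex, with $W=0$, so that there is no eigenvalue. A solution that vanishes on one edge solves the free equation on the line formed by the other two. By Lemma \ref{lem:uc}, a non-zero solution therefore vanishes on at most one edge, and any two non-zero solutions are both non-zero on some edge. Now let $y\neq0$ be an odd Schwartz solution of the free equation on $\R$. The functions equal to $e^{2i\pi m/3}y$ and to $e^{-2i\pi m/3}y$ on the $m$-th edge are independent solutions with the same modulus everywhere.

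\smallskip

Finally, simplicity cannot replace total dissociation on the combinatorial graphs of \cite{Ja2}. Take the path with vertices $1,\ldots,p-1$, where $p\geq5$ is prime, with $W=1$ at both ends and $W=0$ elsewhere. The eigenvalues $2-2\cos(j\pi/p)$, $1\leq j<p$, are simple, and the eigenvectors $(\sin(jm\pi/p))_m$ have no zero entry. However, by the usual symmetry of bipartite graphs, if $u(t,m)$ is a solution then so is $e^{-4it}(-1)^m\overline{u(t,m)}$. These two solutions have the same modulus, and they are independent when $u_0=(1,\ldots,1)$.

\end{document}
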